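# Introspective Learnability by a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one learn to make forecasts that survive being announced? Michael showed that one can, up to the best achievable accuracy, whenever the dynamics of the environment are learnable in the Probably Approximately Correct sense. We prove this theorem with one run of the given learner and one union bound. The best achievable accuracy need not be known or estimated, and it disappears from the running time.

## 1 Introduction

A forecast that is made public becomes one of the causes of the event it concerns. Michael [2015] modeled this situation by extending PAC learning [Valiant, 1984] so that each prediction is written into the current state before that state evolves. The main result of that work, its Theorem 1, says that an efficient learner for the dynamics yields an efficient forecaster whose error is at most $\alpha+\varepsilon$. Here $\alpha$ is the probability of a state in which every prediction defeats itself.

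This note contributes the following: *(i)* a shorter, self-contained proof of the theorem in full generality (cf. Theorem 1); *(ii)* as a by-product, a running time free of the dependence on $1/(1-\alpha)$ that the original allows (cf. Definition 3); *(iii)* an example showing that the one inequality we use is tight, and that it covers a case the original argument leaves unaddressed (cf. Proposition 1).

The model is Michael's, as is the plan of announcing random labels, learning the dynamics, and predicting a fixed-point of the learned model. What changes is the analysis, and with it the parts of the algorithm that involved $\alpha$.

## 2 Overview

We first compare the two proofs, and then credit related ideas.

### 2.1 Randomized Trials

Suppose there are $k$ labels. The proof in [Michael, 2015], the only earlier one that we know of, has three stages. It defines an auxiliary distribution $\mathcal D_n^+$ over states in which the least correct prediction has been recorded. It then expresses the training distribution as a mixture in which $\mathcal D_n^+$ has weight $(1-\alpha)/k$, and accordingly learns the dynamics with error $\varepsilon(1-\alpha)/k$. Finally, because $\alpha$ is unknown, it appeals to an iterative search for a bound on $\alpha$, by analogy with learning under an unknown noise rate [Angluin and Laird, 1988].

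We dispense with the auxiliary distribution, the mixture, and the search. A model that errs with probability at most $\varepsilon/k$ on a *random* announcement is right about *all* $k$ announcements, except on states of total probability at most $\varepsilon$. On every other state, the model tells us exactly which predictions would come true.

### 2.2 Bandits and Performative Prediction

Exploring uniformly at the price of a factor of $k$ is a standard device. It appears in multiclass learning with bandit feedback [Daniely *et al.*, 2015, Section 5.2.1] and in the analysis of $\varepsilon$-greedy strategies [Foster and Rakhlin, 2023].

Closest to our argument is Theorem 6.1 of Beygelzimer and Langford [2009]. It bounds the regret of acting greedily on estimated rewards by $\sqrt{2k\rho}$, where $\rho$ is the squared-error regret of the estimates under uniformly chosen actions. Rewarding fulfilled predictions would turn that bound into another route to Michael's theorem, through a convexity argument and with the dynamics learned to error $\varepsilon^2/(2k)$. Our proof can be read as the noiseless counterpart of theirs, in which no rewards, regression, or convexity are needed.

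Predictions that affect their outcomes are now widely studied as *performative prediction* [Perdomo *et al.*, 2020]. Mendler-Dünner *et al.* [2022] show that randomizing predictions makes their effects identifiable. Kim and Perdomo [2023] learn a model of stochastic binary outcomes from uniformly random decisions and then optimize against it, using a boosting-style algorithm and a cost-sensitive learner for a benchmark class. Our proof invokes none of these results.

## 3 Framework

We restate the setting of [Michael, 2015]. An ***environment*** $\mathrm E=\langle\mathcal L,\mathcal S,\mathcal F,\mathcal T,\mathcal H\rangle$ consists, for each $n$, of five finite sets: labels $\mathcal L_n$; states $\mathcal S_n$ of size $n$; features $\mathcal F_n$, which map states to labels; dynamics $\mathcal T_n$, which map states to states; and hypotheses $\mathcal H_n$, comprising all maps from states to labels. A ***recorder*** is a map $\lhd:\mathcal S_n\times\mathcal L_n\to\mathcal S_n$, where $s\lhd l$ is what state $s$ becomes when $l$ is announced. Features, dynamics, and recorders are computable in polynomial time.

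We keep the computational conventions on which the original proof relies. The size $n$ of a state is polynomial in $\log|\mathcal S_n|$, labels can be listed in a fixed order and sampled uniformly, and a hypothesis is returned as a program.

The premise of the theorem is the following notion from [Michael, 2011], in the form used in [Michael, 2015].

**Definition 1 (Causal Learnability).** *The class $\mathcal T$ is **causally learnable** if some algorithm $\mathbb B$ does the following for all $n$, all $\varepsilon,\delta\in(0,1]$, all $t\in\mathcal T_n$, and all distributions $\mathcal P$ over $\mathcal S_n$. Given $n,\varepsilon,\delta$ and examples $\langle x,t(x)\rangle$ with each $x$ drawn independently from $\mathcal P$, it runs in time polynomial in $n,1/\varepsilon,1/\delta$ and returns $g:\mathcal S_n\to\mathcal S_n$ that, with probability at least $1-\delta$, satisfies $\Pr_{x\sim\mathcal P}[g(x)\ne t(x)]\le\varepsilon$.*

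The next definition says when a prediction comes true, and how often such a prediction exists.

**Definition 2 (Responses and Realizability).** *For a recorder $\lhd$, a feature $f$, and dynamics $t$, the **response function** of state $s$ is $r_s(l)=f(t(s\lhd l))$. A prediction $l$ is **correct** in $s$ if it is a fixed-point of $r_s$. For a distribution $\mathcal D_n$ over $\mathcal S_n$, the pair $\langle t,\mathcal D_n\rangle$ is $(1-\alpha)$-**realizable** for $\langle\lhd,f\rangle$ if*
$$\Pr_{s\sim\mathcal D_n}[r_s\text{ has no fixed-point}]\le\alpha .$$

## 4 Learnability

The forecaster knows the feature and the recorder. It does not know $t$, $\mathcal D_n$, or $\alpha$, and it may announce only one label in each state that it is shown.

**Definition 3 (Introspective Learnability).** *The environment $\mathrm E$ is **introspectively learnable** if some algorithm $\mathbb A$ meets the conditions below for all $n$, all $\varepsilon,\delta\in(0,1]$, all recorders $\lhd$, all $f\in\mathcal F_n$, and all pairs $\langle t,\mathcal D_n\rangle$ with $t\in\mathcal T_n$ that are $(1-\alpha)$-realizable for $\langle\lhd,f\rangle$.*

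*(i) Its inputs are $\mathrm E,n,\lhd,f,\varepsilon,\delta$. In each training round it receives a fresh state $s\sim\mathcal D_n$, announces a label $l$, and observes $t(s\lhd l)$.*

*(ii) It returns $h\in\mathcal H_n$ that, with probability at least $1-\delta$, satisfies*
$$\Pr_{s\sim\mathcal D_n}\big[h(s)\ne f(t(s\lhd h(s)))\big]\le\alpha+\varepsilon .$$

*(iii) Its running time is polynomial in $|\mathcal L_n|$, $\log|\mathcal S_n|$, $\log|\mathcal F_n|$, $\log|\mathcal T_n|$, $\log|\mathcal H_n|$, $1/\varepsilon$, $1/\delta$, and $1/(1-\alpha)$.*

The first sentence of the next statement is Theorem 1 of [Michael, 2015]. The second adds that we use neither the allowance $1/(1-\alpha)$ nor the potentially exponential allowance $\log|\mathcal H_n|=|\mathcal S_n|\log|\mathcal L_n|$.

**Theorem 1 (Causal Learnability Suffices).** *If $\mathcal T$ is causally learnable, then $\langle\mathcal L,\mathcal S,\mathcal F,\mathcal T,\mathcal H\rangle$ is introspectively learnable. Moreover, time polynomial in $n$, $|\mathcal L_n|$, $1/\varepsilon$, $1/\delta$ suffices, whatever the value of $\alpha$.*

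*Proof.* Write $k=|\mathcal L_n|$, and take $\mathbb B$ from Definition 1. Algorithm $\mathbb A$ is as follows:

> Run $\mathbb B$ once, with parameters $\varepsilon/k$ and $\delta$. To supply an example, receive a state $s$, announce an independent uniformly random label $l$, and hand over $\langle s\lhd l,\ t(s\lhd l)\rangle$. When $\mathbb B$ outputs $g$, return the program $h$ that maps $s$ to the first label $l$ with $f(g(s\lhd l))=l$, or to a fixed default label if there is none.

The states $s\lhd l$ given to $\mathbb B$ are independent and identically distributed, and each is paired with its image under $t$. So, with probability at least $1-\delta$,
$$\frac1k\sum_{l\in\mathcal L_n}\ \Pr_{s\sim\mathcal D_n}\big[g(s\lhd l)\ne t(s\lhd l)\big]\ \le\ \frac{\varepsilon}{k}.$$

Fix such a $g$. If $g(s\lhd l)=t(s\lhd l)$ for every $l$, then the test that $h$ performs on $s$ is exactly $r_s(l)=l$, so $h(s)$ is correct provided that $r_s$ has a fixed-point. Hence, by the union bound,
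$$\Pr_{s\sim\mathcal D_n}\big[h(s)\text{ is not correct}\big]\ \le\ \alpha+\sum_{l\in\mathcal L_n}\ \Pr_{s\sim\mathcal D_n}\big[g(s\lhd l)\ne t(s\lhd l)\big]\ \le\ \alpha+\varepsilon .$$

The run of $\mathbb B$ takes time polynomial in $n,k/\varepsilon,1/\delta$. Algorithm $\mathbb A$ adds one random label and one recording per example, and writes out $h$, a single loop that calls each of $\lhd,g,f$ at most $k$ times. $\square$

It may seem wasteful to ask that $g$ be right about announcements that do not come true. The reason is that an error on such an announcement can create a false fixed-point, which $h$ may then select. The following example, which the proof above does not need, shows this happening.

**Proposition 1 (False Fixed-Points).** *For every $k\ge2$ there are an instance with $k$ labels and $\alpha=0$, and a function $g$, such that: (i) $g(s\lhd l)=t(s\lhd l)$ whenever $l$ is correct in $s$; (ii) $g$ errs with probability $1/k$ under a uniformly random announcement; (iii) the hypothesis $h$ built from $g$ as above is correct in no state.*

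*Proof.* Let $\mathcal S_n=\mathcal L_n=\{1,\dots,k\}$, let $s\lhd l=l$, let $f$ be the identity, let $t$ be constantly $2$, and let $\mathcal D_n$ be arbitrary. In every state, $2$ is the unique correct prediction. Let $g$ agree with $t$ except that $g(1)=1$. Then *(i)* and *(ii)* hold, and $h$ always predicts $1$. $\square$

By *(ii)* and *(iii)*, the factor $k$ between the error of $g$ and the excess error of $h$ cannot be lowered.

By *(i)* and *(iii)*, accuracy of $g$ under $\mathcal D_n^+$ does not by itself make $h$ accurate, although that is the last fact established in [Michael, 2015] before correctness is concluded. This affects only the written argument. The error $\varepsilon(1-\alpha)/k$ requested there is at most $\varepsilon/k$, so the union bound above justifies that choice as well.

## 5 Conclusions

Introspective learnability follows from causal learnability because a model trained on random announcements is, on most states, right about every announcement at once. The quantity $\alpha$ enters only as the error that no forecaster can avoid, and the learner never has to reason about it.

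The training phase also makes no use of $f$ or of the rule for choosing among fixed-points. The same $g$ therefore serves all features and all tie-breaking rules simultaneously. The argument does rely on deterministic dynamics and on enumerating the labels. Stochastic dynamics, or large structured label sets, call for other tools, such as those of Section 2.2.
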